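# Robust Listwise Preference Optimization at the Optimal Online Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu et al. (2026a) introduced a total-variation robust Plackett–Luce objective for aligning a policy from rankings of its own responses. Their online theorem makes the squared Moreau-envelope gradient at most $\varepsilon$ with $\widetilde O(K^6\varepsilon^{-2})$ samples, where $K$ is the list length. Under the same assumptions, we show that $\widetilde O(K^5\varepsilon^{-3/2})$ samples suffice. This bound counts every prompt, generated list and ranking, and it is independent of the dimension and the number of responses. The method solves nonconvex subproblems, so we also give a polynomial-time method that uses $\widetilde O(K^{7/2}\varepsilon^{-3/2})$ rankings and additional unranked lists. Finally, we prove that the exponent $3/2$ is optimal among all bounds polynomial in $K$. The lower bound holds on the unit ball, with bounded features and a single prompt, even if the learner may submit arbitrary lists.

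## 1 Introduction

In online preference optimization, a policy generates candidate responses, an annotator ranks them, and the policy is updated (Ding et al., 2024). Rankings can be unreliable. Wu et al. (2026a) therefore let an adversary perturb each ranking within a total-variation ball, and show that the worst case for the Plackett–Luce (PL) loss is found by sorting. Their Theorem 3 and Corollary 1 then give an $\varepsilon^{-2}$ sample bound for online stationarity, with polynomial dependence on the other parameters.

There are reasons to expect this rate to be final. The objective is nonconvex because the sampling law moves with the policy. It is also nonsmooth, because the worst ranking changes when two scores cross. Standard variance reduction therefore does not apply to it. For general weakly convex functions, order $\varepsilon^{-2}$ queries are necessary even with exact subgradients (Li and Pan, 2026).

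A ranked list, however, reveals more than a subgradient. After reweighting, it gives an unbiased estimate of the objective at every nearby parameter. We show that the resulting error in local objective differences is proportional to the radius of the neighborhood, with no dependence on dimension. A sequence of shrinking, penalized problems converts these estimates into stationarity. The method loses only logarithmic factors in $1/\varepsilon$ to nonsmoothness.

### 1.1 Contributions

- **A faster online rate.** Theorem 1 lowers the total sample complexity from order $\varepsilon^{-2}$ to $\widetilde O(\varepsilon^{-3/2})$ for every robustness radius and every ranking law. It also lowers the power of $K$.
- **A polynomial-time method.** Theorem 2 uses $O(\varepsilon^{-3/2})$ rankings and solves only strongly convex subproblems.
- **Optimality of the exponent.** Theorem 3 and Corollary 1 rule out every bound $K^{O(1)}\varepsilon^{-a}$ with $a<3/2$. The hard instances are themselves robust PL problems.

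### 1.2 Relation to Prior Online Guarantees

The closest results are those of Wu et al. (2026a) and the pairwise analysis of Li et al. (2026). Both use stochastic subgradient steps. Wu et al. (2026b) obtain a near-linear rate in $1/\varepsilon$ for a different objective, a smooth reverse-KL-regularized surrogate satisfying a Polyak–Łojasiewicz condition.

For smooth policy optimization, Paczolay et al. (2026) prove a lower bound with our exponent in a black-box model that reveals only rewards and policy scores. Our learner knows the whole policy class, and only the ranking law is hidden. Appendix A credits the techniques we build on.

**Table 1.** Online guarantees, omitting logarithms, the parameter radius and the initial gap.

| Aspect | Li et al. (2026) | Wu et al. (2026a) | Theorem 1 | Theorem 2 |
|---|---|---|---|---|
| List length | $2$ | any | any | any |
| Rankings | $\varepsilon^{-2}$ | $K^6\varepsilon^{-2}$ | $K^5\varepsilon^{-3/2}$ | $K^{7/2}\varepsilon^{-3/2}$ |
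| Prompts and lists | $\varepsilon^{-2}$ | $K^6\varepsilon^{-2}$ | $K^5\varepsilon^{-3/2}$ | $K^5\varepsilon^{-2}$ |
| Polynomial time | yes | yes | not claimed | yes |

*Note.* Throughout, $\varepsilon$ bounds a squared gradient norm. In the unsquared convention, the exponents $2$ and $3/2$ become $4$ and $3$.

## 2 Background: The Online Robust PL Objective

We use the model of Wu et al. (2026a), with features rescaled to norm at most one.

**Assumption 1 (Log-linear policies and on-policy sampling).** The response set $\mathcal Y$ is finite, $\|\psi(x,y)\|\le1$, and $\pi_\theta(y\mid x)\propto\exp(\theta^\top\psi(x,y))$. The parameter set $\Theta\subset\mathbb R^d$ is the centered ball of radius $B$, and $\theta_{\rm ref}\in\Theta$. For $K\ge2$, a *sample at $\theta$* is a triple $Z=(x,Y,\sigma^\star)$ with
$$x\sim\mathcal D_x,\qquad Y\sim\pi_\theta^{\otimes K}(\cdot\mid x),\qquad \sigma^\star\sim p^\star(\cdot\mid x,Y).$$
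The laws $\mathcal D_x$ and $p^\star$ are arbitrary, unknown and independent of $\theta$.

With scores $s_i=(\theta-\theta_{\rm ref})^\top\psi(x,y_i)$, define
$$\ell(\theta;\sigma)=\sum_{i=1}^K\log\sum_{j\ge i}e^{s_{\sigma_j}-s_{\sigma_i}}-\log K!.$$
The subtracted constant makes the loss vanish at $\theta_{\rm ref}$ and does not affect stationarity. For $\rho\in[0,1]$, the robust loss is
$$\ell_{\rm rob}(\theta;Z)=(1-\rho)\ell(\theta;\sigma^\star)+\rho\max_\sigma\ell(\theta;\sigma).$$
Its mean over samples at $\theta$ is $J(\theta)=(1-\rho)J_{\rm nom}(\theta)+\rho J_{\rm wc}(\theta)$. Put
$$D=\max_{\theta\in\Theta}\|\theta-\theta_{\rm ref}\|,\qquad \kappa=K^2(8+\log K+2D),\qquad G=2K+2DK^{3/2}.$$

**Definition 1 (Stationarity).** Let $\theta^+$ minimize $J(u)+\kappa\|u-\theta\|^2$ over $u\in\Theta$, and set
$$\mathcal G(\theta)=2\kappa\|\theta-\theta^+\|.$$
This is the gradient norm of the constrained Moreau envelope with parameter $1/(2\kappa)$. The goal is an output $\hat\theta$ with $\mathbb E\,\mathcal G(\hat\theta)^2\le\varepsilon$.

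Write $S_\theta=\sum_i\nabla\log\pi_\theta(y_i\mid x)$. We use the following known facts.

**Lemma 1 (Wu et al., 2026a, Theorem 1, Proposition 2 and Appendix F).** Under Assumption 1:

1. A ranking $\sigma_{\rm wc}$ with nondecreasing scores maximizes $\ell(\theta;\cdot)$.
2. $\|\nabla\ell\|\le2K$, $\|\nabla^2\ell\|\le K$ and $\|\nabla S_\theta\|\le K$.
3. For every $\rho$, the function $J+\frac\kappa2\|\cdot\|^2$ is convex on $\Theta$, and $\mathcal G$ is $4\kappa$-Lipschitz.
4. For a sample at $\theta$, the vector
$$g(\theta;\sigma)=\nabla\ell(\theta;\sigma)+\ell(\theta;\sigma)S_\theta\tag{1}$$
has mean $\nabla J_{\rm nom}(\theta)$ when $\sigma=\sigma^\star$. Its mean is a subgradient of $J_{\rm wc}$ when $\sigma=\sigma_{\rm wc}$.

Centering the loss does not change part 4, because $\mathbb ES_\theta=0$.

## 3 From Local Function Values to Stationarity

Let $\Theta(c,r)=\{u\in\Theta:\|u-c\|\le r\}$. Given $n$ independent samples at $c$, define
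$$\widehat J_c(u)=\frac1n\sum_{i=1}^n\big[w_u(Z_i)\ell_{\rm rob}(u;Z_i)-\ell_{\rm rob}(c;Z_i)\big],\qquad w_u(Z)=\prod_{j=1}^K\frac{\pi_u(y_j\mid x)}{\pi_c(y_j\mid x)}.$$

**Lemma 2 (Local estimation).** There is an absolute constant $C_0$ such that, for $c\in\Theta$, $0<r\le1/K$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\sup_{u\in\Theta(c,r)}\big|\widehat J_c(u)-J(u)+J(c)\big|\le C_0\kappa r\sqrt{\log(2/\delta)/n}.$$

**Lemma 3 (Slope criterion).** For $\theta\in\Theta$ and $\alpha\in[0,1]$,
$$J\big(\theta+\alpha(\theta^+-\theta)\big)\le J(\theta)-\alpha\kappa\|\theta^+-\theta\|^2.$$
Consequently, if $J(u)\ge J(\theta)-\eta\|u-\theta\|$ for all $u\in\Theta$ near $\theta$, where $\eta\ge0$, then $\mathcal G(\theta)\le2\eta$.

Appendix C proves both lemmas. Lemma 2 says that one batch size gives the same accuracy in slope at every small radius. Lemma 3 says that a small local slope suffices for stationarity.

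## 4 Optimization Theory

Fix $\varepsilon\in(0,1]$, an initial point $\theta_0\in\Theta$, and a positive bound $\Delta\ge J(\theta_0)-\min_\Theta J$. One may always take $\theta_0=\theta_{\rm ref}$ and $\Delta=2KD$.

### 4.1 Total Sample Complexity

Set
$$m=\Big\lceil\log_4\frac{4\kappa}{\sqrt\varepsilon}\Big\rceil,\qquad \eta=\frac{\sqrt\varepsilon}{8(m+1)},\qquad r_j=\frac{4^{-j}}K,\qquad M=\Big\lceil\frac{16K\Delta}\eta\Big\rceil+1,$$
$$n=\Big\lceil\Big(\frac{16C_0\kappa}{\eta}\Big)^2\log\frac{16G^2(M+m)}\varepsilon\Big\rceil.$$

**Algorithm 1 (Descend, then localize).** Each estimate $\widehat J$ uses $n$ fresh samples.

1. Start at $c=\theta_0$ and repeat at most $M$ times. Find a minimizer $u$ of $\widehat J_c$ on $\Theta(c,r_0)$. If $\widehat J_c(u)<-\eta r_0/8$, replace $c$ by $u$. Otherwise leave the loop.
2. Put $c_0=c$. For $j=1,\dots,m$, choose
$$c_j\in\operatorname*{arg\,min}_{u\in\Theta(c_{j-1},r_j)}\Big\{\widehat J_{c_{j-1}}(u)+\eta\sum_{i<j}\|u-c_i\|\Big\}.$$
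3. Return $c_m$.

**Theorem 1 (Online sample complexity).** Under Assumption 1, for every $\rho\in[0,1]$, Algorithm 1 satisfies $\mathbb E\,\mathcal G(c_m)^2\le\varepsilon$. Its total number of samples is
$$\widetilde O\Big(\frac{K\kappa^2\Delta}{\varepsilon^{3/2}}+\frac{\kappa^2}\varepsilon\Big).$$
The hidden logarithms involve only $K,D,\Delta$ and $1/\varepsilon$.

See Appendix C for the proof.

**Remark 1 (Comparison with the earlier rate).** In this notation, the bound of Wu et al. (2026a) is $O(\kappa^3\Delta_0/\varepsilon^2)$, where $\Delta_0$ is the initial gap of the envelope. Since $J$ is $G$-Lipschitz, the two gaps satisfy $\Delta_0\le J(\theta_0)-\min J\le\Delta_0+G^2/(4\kappa)$.

### 4.2 Ranking Complexity in Polynomial Time

Only $J_{\rm nom}$ requires an annotator, and this part is smooth. Its Hessian is the mean of
$$\mathsf H(\theta;Z)=\nabla^2\ell+S_\theta\nabla\ell^\top+\nabla\ell\,S_\theta^\top+\ell\,(S_\theta S_\theta^\top+\nabla S_\theta),\tag{2}$$
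where $\ell=\ell(\theta;\sigma^\star)$. We track its gradient with few rankings and handle $J_{\rm wc}$ with unranked lists. Put $T=\lceil288\kappa\Delta/\varepsilon\rceil$ and $q=\lceil17G/\sqrt\varepsilon\rceil$.

**Algorithm 2 (Split variance reduction).** For $t=0,\dots,T-1$:

1. If $q$ divides $t$, let $\tilde v_t$ be the average of $(1-\rho)g(\theta_t;\sigma^\star)$ over $q^2$ samples at $\theta_t$.
2. Otherwise, let $\tilde v_t$ be $v_{t-1}$ plus the average of $16q$ independent copies of $(1-\rho)\mathsf H(\theta';Z)(\theta_t-\theta_{t-1})$. Here $\theta'$ is uniform on $[\theta_{t-1},\theta_t]$ and $Z$ is a sample at $\theta'$.
3. Let $v_t$ be the projection of $\tilde v_t$ onto the centered ball of radius $G$.
4. Obtain $\theta_{t+1}$ from $27q^2$ steps of the averaged stochastic subgradient method of Appendix B, applied on $\Theta(\theta_t,G/\kappa)$ to
$$\phi_t(u)=\langle v_t,u-\theta_t\rangle+\rho J_{\rm wc}(u)+\tfrac72\kappa\|u-\theta_t\|^2.$$
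Each step uses one unranked list, through (1).

Return a uniformly chosen iterate $\hat\theta$ from $\theta_0,\dots,\theta_{T-1}$.

**Theorem 2 (Efficient ranking complexity).** Under Assumption 1, for every $\rho\in[0,1]$, Algorithm 2 satisfies $\mathbb E\,\mathcal G(\hat\theta)^2\le\varepsilon$. It uses
$$O\Big(\frac{\kappa G\Delta}{\varepsilon^{3/2}}+\frac{G^2}\varepsilon\Big)\text{ rankings}\qquad\text{and}\qquad O\Big(\frac{\kappa G^2\Delta}{\varepsilon^2}+\frac{G^2}\varepsilon\Big)\text{ unranked lists}.$$
The work per list is polynomial in $K$, $d$ and $|\mathcal Y|$.

Appendix D gives the proof. The dependence on $|\mathcal Y|$ comes from sampling the policy and computing its feature moments. The earlier method also needs such operations to evaluate $S_\theta$.

### 4.3 Lower Bound

We now allow a stronger learner. It knows everything except $p^\star$, has unlimited computation, and may adaptively request rankings of arbitrary lists.

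**Theorem 3 (Ranking lower bound).** Fix $\rho\in[0,1/4]$ and an integer $k\ge1$. For every sufficiently large integer $L$, put
$$K=L^7,\qquad \varepsilon=L^{-2k-2},\qquad d=44k+3,\qquad B=1.$$
There is a finite family of single-prompt instances of Assumption 1, differing only in $p^\star$, with the following property. Every randomized learner that requests at most
$$K^{-1/2}\varepsilon^{-3/2}$$
rankings has $\mathbb E\,\mathcal G(\hat\theta)^2>\varepsilon$ on some member of the family.

**Corollary 1 (Optimal exponent).** Fix $\rho\in[0,1/4]$, $A\ge0$ and $a<3/2$. No algorithm attains accuracy $\varepsilon$ with $CK^A\varepsilon^{-a}$ rankings for all $\varepsilon$ and all instances with $B=1$, even if $C$ may depend on $d$.

Both statements are proved in Appendix E. The construction hides a chain of $T=L^k$ keys in the ranking law, and near-stationarity requires the last key. The learner must find the keys in order, and each costs about $T^2$ rankings. Long lists make this possible: their mean feature locates the sampling parameter accurately, so the ranking law can shape the objective at a fine scale.

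## 5 Conclusion

Among guarantees polynomial in the list length, the optimal accuracy exponent for online robust PL optimization is $3/2$. This holds whether one counts rankings alone or all samples. For rankings, the exponent is attained in polynomial time.

**Limitations.** Algorithm 1 globally minimizes nonconvex empirical functions on small balls, and we do not prove that its total sample bound is attainable in polynomial time. The lower bound covers $\rho\le1/4$ and lets $K$ grow as an arbitrarily small power of $1/\varepsilon$. It does not exclude faster rates with constants superpolynomial in $K$, and it does not determine the best power of $K$. We do not address the offline problem or report experiments.

## Appendix A. Additional Related Work

The first phase of Algorithm 1 is an importance-weighted trust-region method, in the spirit of Metelli et al. (2018). The second is a sampled form of the constructions behind the variational principles of Ekeland (1974) and Borwein and Preiss (1987). Its closest statistical predecessor is recursive regularization for convex problems (Allen-Zhu, 2018; Foster et al., 2019).

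Davis and Drusvyatskiy (2018) also pass from function values to Moreau gradients, using uniform estimates without repeated localization. Foster et al. (2018) show that dimension-free uniform convergence of gradients can fail for nonsmooth losses. Our argument does not require it.

Algorithm 2 combines recursive variance reduction (Fang et al., 2018), Hessian-aided policy gradients (Shen et al., 2019), separate treatment of smooth and nonsmooth terms (Lan, 2016), and proximally guided steps (Davis and Grimmer, 2019).

The lower bound draws on hidden paths (Vavasis, 1993; Bubeck and Mikulincer, 2020), clock coordinates (Zhang, 2009), and chains revealed one link at a time (Carmon et al., 2020; Arjevani et al., 2023). The additional task here is to realize such a chain as a robust PL objective, including its kinks and its boundary, by choosing a ranking law.

## Appendix B. Notation and standard tools

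Norms are Euclidean for vectors and spectral for matrices. In Appendices C and D, $C$ denotes an absolute constant.

Lemma 1 gives $|\ell|\le2KD$ on $\Theta$. Given $x$, the vector $S_\theta$ is a sum of $K$ independent centered vectors, each with norm at most $2$ and second moment at most $1$. Hence
$$\mathbb E\|S_\theta\|^2\le K,\qquad \mathbb E\|S_\theta\|^4\le4K+3K^2\le5K^2.$$
Minkowski's inequality in (1) and (2) yields
$$(\mathbb E\|g\|^2)^{1/2}\le G,\qquad (\mathbb E\|\mathsf H\|^2)^{1/2}\le K+4K^{3/2}+2(1+\sqrt5)K^2D\le4\kappa.\tag{B.1}$$
In particular, $J$ is $G$-Lipschitz and $\nabla J_{\rm nom}$ is $4\kappa$-Lipschitz on $\Theta$.

**Vector contraction (Maurer, 2016).** Suppose $|f_i(u)-f_i(u')|\le\Lambda\|v_i(u)-v_i(u')\|$ on a countable index set. For independent uniform signs,
$$\mathbb E\sup_u\sum_i\epsilon_if_i(u)\le\sqrt2\Lambda\,\mathbb E\sup_u\sum_{i,j}\epsilon_{ij}v_{ij}(u).$$
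Our processes are continuous, so countable dense index sets suffice.

**Strongly convex subgradient descent (Lacoste-Julien et al., 2012).** Suppose the objective is $\mu$-strongly convex on a closed convex set, and unbiased subgradient estimates have second moment at most $V^2$. Then $N$ projected steps of size $2/(\mu(i+1))$, with linearly weighted averaging, give expected suboptimality at most $2V^2/(\mu(N+1))$.

## Appendix C. Total sample complexity: full proofs

### C.1 Local estimation (Lemma 2)

By change of measure, $\mathbb E\widehat J_c(u)=J(u)-J(c)$. Fix a sample and define
$$v_j(u)=(u-c)^\top\psi(x,y_j)\quad(1\le j\le K),\qquad z(u)=\mathbb E_{y\sim\pi_c(\cdot\mid x)}e^{(u-c)^\top\psi(x,y)},$$
and $v_0(u)=\sqrt K(z(u)-1)$. Then
$$w_u=z^{-K}\exp\Big(\sum_{j\ge1}v_j\Big).$$
The relevant values lie in the box where $|v_j|\le1/K$ for $j\ge1$ and $e^{-1/K}\le z\le e^{1/K}$. On this box the weight is at most $e^2$ and is $C\sqrt K$-Lipschitz in $v=(v_0,\dots,v_K)$.

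Each PL stage is $2$-Lipschitz in the supremum norm of the scores. Thus $\ell_{\rm rob}$ is $2K$-Lipschitz in $v$, and it is bounded by $2KD$ on $\Theta$. The product $f(u)=w_u\ell_{\rm rob}(u;Z)$ therefore satisfies
$$|f(u)-f(u')|\le\Lambda\|v(u)-v(u')\|,\qquad \Lambda=C(K+DK^{3/2}).$$

We now bound the Rademacher sums of the coordinates. Cauchy–Schwarz gives
$$\mathbb E\sup_u\sum_i\sum_{j\ge1}\epsilon_{ij}v_{ij}(u)\le r\sqrt{nK}.$$
For the remaining coordinate, draw independent $y_i'\sim\pi_c(\cdot\mid x_i)$. Jensen's inequality, followed by scalar contraction, gives
$$\mathbb E\sup_u\sum_i\epsilon_{i0}v_{i0}(u)\le\sqrt K\,\mathbb E\sup_u\sum_i\epsilon_{i0}\big(e^{(u-c)^\top\psi(x_i,y_i')}-1\big)\le Cr\sqrt{nK}.$$

By symmetrization and vector contraction, each one-sided supremum of the estimation error has mean at most $C\Lambda r\sqrt{K/n}\le C\kappa r/\sqrt n$. Both suprema are nonnegative, because the error vanishes at $c$. Their sum therefore bounds the absolute supremum.

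Finally, $v(c)=0$ and $\|v(u)\|\le C\sqrt Kr$, so $|f(u)-f(c)|\le C\kappa r$. Replacing one sample changes the supremum by at most $C\kappa r/n$. McDiarmid's inequality completes the proof. ∎

### C.2 Slope criterion (Lemma 3)

Let $a=\|\theta^+-\theta\|$. The proximal objective is $\kappa$-strongly convex, so $J(\theta^+)\le J(\theta)-\frac32\kappa a^2$. Weak convexity gives
$$J(\theta+\alpha(\theta^+-\theta))\le(1-\alpha)J(\theta)+\alpha J(\theta^+)+\tfrac12\kappa\alpha(1-\alpha)a^2\le J(\theta)-\alpha\kappa a^2.$$
Under the local slope condition, taking $\alpha$ small gives $\kappa a^2\le\eta a$. Hence $\mathcal G(\theta)=2\kappa a\le2\eta$. ∎

Since $J$ is $G$-Lipschitz, it follows that $\mathcal G\le2G$ on $\Theta$.

### C.3 Convergence (Theorem 1)

Apply Lemma 2 conditionally on the past to each of the at most $M+m$ estimates. With probability at least $1-\varepsilon/(8G^2)$, each has error at most $\eta r/16$ on its ball of radius $r$. Work on this event.

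**Descent.** Every accepted move decreases $J$ by more than $\eta r_0/16$. There are therefore fewer than $M$ such moves, and the loop ends with a rejection. With $U=\Theta(c_0,r_0)$, rejection gives
$$J(c_0)\le\min_UJ+3\eta r_0/16.$$

**Localization.** Define $P_j(u)=J(u)+\eta\sum_{i<j}\|u-c_i\|$. Since $\sum_{j\ge1}r_j=r_0/3$, all the sets $\Theta(c_j,r_{j+1})$ lie in $\Theta(c_0,r_0/3)$. We claim that
$$P_j(c_j)\le\min_UP_j+\eta r_j/4\qquad(0\le j\le m).\tag{C.1}$$
The case $j=0$ was just proved. Suppose (C.1) holds at $j$, and let $u_{j+1}$ minimize $P_{j+1}$ on $U$. Then
$$P_j(u_{j+1})+\eta\|u_{j+1}-c_j\|\le P_j(c_j)\le P_j(u_{j+1})+\eta r_j/4,$$
so
$$\|u_{j+1}-c_j\|\le r_{j+1}.\tag{C.2}$$
For $j<m$, the point $u_{j+1}$ is thus feasible in the problem defining $c_{j+1}$. Twice the estimation error gives $P_{j+1}(c_{j+1})\le P_{j+1}(u_{j+1})+\eta r_{j+1}/8$. This proves (C.1).

**Stationarity.** By (C.2), $u_{m+1}\in\Theta(c_0,r_0/3)$, so it is a local minimizer of $P_{m+1}$ on $\Theta$. The penalty is $(m+1)\eta$-Lipschitz. Lemmas 3 and 1 now give
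$$\mathcal G(c_m)\le\mathcal G(u_{m+1})+4\kappa r_{m+1}\le2(m+1)\eta+\kappa4^{-m}\le\sqrt\varepsilon/2.$$

The failure event contributes at most $4G^2\cdot\varepsilon/(8G^2)$ to the second moment. Hence $\mathbb E\,\mathcal G(c_m)^2\le\varepsilon/4+\varepsilon/2$. The sample count is at most $(M+m)n$, which has the stated order. ∎

## Appendix D. Full proof of the efficient bound (Theorem 2)

Write $f=(1-\rho)J_{\rm nom}$, $e_t=v_t-\nabla f(\theta_t)$ and $h_t=\theta_{t+1}-\theta_t$.

**Gradient error.** Since $\|\nabla f\|\le G$, the projection in step 3 cannot increase the error. At a restart, $\mathbb E\|e_t\|^2\le G^2/q^2$. Otherwise, the increment in step 2 is conditionally unbiased for $\nabla f(\theta_t)-\nabla f(\theta_{t-1})$. By (B.1),
$$\mathbb E\|e_t\|^2\le\mathbb E\|e_{t-1}\|^2+\frac{\kappa^2}q\mathbb E\|h_{t-1}\|^2.$$
Each increment affects at most $q$ errors, so
$$\sum_{t<T}\mathbb E\|e_t\|^2\le\frac{TG^2}{q^2}+\kappa^2\sum_{t<T}\mathbb E\|h_t\|^2.\tag{D.1}$$

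**Inner error.** The function $\phi_t$ is $6\kappa$-strongly convex. On its feasible set, its subgradient estimate has root mean square at most $G+G+7G$. Thus $\delta_t=\phi_t(\theta_{t+1})-\min\phi_t$ satisfies
$$\mathbb E\delta_t\le\frac{2(9G)^2}{6\kappa\cdot27q^2}=\frac{G^2}{\kappa q^2}.\tag{D.2}$$

**Descent.** The $4\kappa$-smoothness of $f$ and Young's inequality give
$$J(\theta_{t+1})+\kappa\|h_t\|^2\le f(\theta_t)+\phi_t(\theta_{t+1})+\frac{\|e_t\|^2}{2\kappa},$$
$$f(\theta_t)+\phi_t(u)\le J(u)+6\kappa\|u-\theta_t\|^2+\frac{\|e_t\|^2}{2\kappa}.$$
Choose $u=\theta_t+(\theta_t^+-\theta_t)/12$, which is feasible because $\mathcal G\le2G$. By Lemma 3,
$$J(\theta_{t+1})+\kappa\|h_t\|^2\le J(\theta_t)-\frac{\mathcal G(\theta_t)^2}{96\kappa}+\delta_t+\frac{\|e_t\|^2}\kappa.$$
Sum over $t$, take expectations, and use (D.1) and (D.2). The terms in $h_t$ cancel, leaving
$$\mathbb E\,\mathcal G(\hat\theta)^2\le\frac{96\kappa\Delta}T+\frac{192G^2}{q^2}\le\varepsilon.$$

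The algorithm uses at most $17qT+q^2$ rankings and $27q^2T$ unranked lists. Each step requires only policy sampling, feature moments, sorting, derivatives of $\ell$, and projection onto an intersection of at most two balls. ∎

## Appendix E. Lower bound: full proofs

Notation in this appendix is local. There is one prompt, so we reuse $x$ for a point of $\mathbb R^d$. Set
$$T=L^k,\qquad r=L^{-2},\qquad R=21k,\qquad \Omega=\{x:\|x\|\le R\}.$$
Write $x=(w,z_1,\dots,z_7)$, where $w=(w_0,w_\perp)\in\mathbb R\times\mathbb C^{k+1}$ and $z_i\in\mathbb R^{6k}$. Let $e_0$ be the direction of $w_0$.

All asymptotics are as $L\to\infty$. Constants may depend on $k$ and on the order of a derivative, but not on $L$ or on the keys introduced below.

### E.1 A function with hidden stationary points

**A long curve.** Convolve the indicator of $[0,T]$ with a fixed smooth probability density supported in $[-1,1]$, and call the result $\chi$. Put $I(s)=\int_{-\infty}^s\chi$ and
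$$\gamma(s)=\Big(s-I(s)+I(s)/T,\ \big(e^{2\pi\mathrm iI(s)/L^j}-1\big)_{j=0}^k\Big).$$
Its derivatives are $O(1)$, and its first coordinate satisfies $T\gamma_0'\ge1$. Outside $[-1,T+1]$, it runs along the $w_0$-axis. Moreover,
$$\|\gamma(s)-\gamma(s')\|\ge\min\{|s-s'|/2,\ 1/L\}.\tag{E.1}$$

To check this, let $s>s'$ and $y=I(s)-I(s')$. If $y\le(s-s')/2$ or $y>T/2$, the first coordinate suffices. Otherwise, if $y\le1/2$, the coordinate $j=0$ contributes at least $4y$. In the remaining case, some $j$ has $y/L^j\in(1/(2L),1/2]$, and that coordinate contributes at least $2/L$.

In particular, $\|\gamma'\|\ge1/2$. Define $q(w)=\operatorname{dist}(w,\gamma)^2/r^2$, and call $\{q<4\}$ the tube. For $w$ in the tube, (E.1) confines all parameters with $\|w-\gamma(s)\|<2r$ to an interval of length $8r$. On this interval, $\frac12\|w-\gamma(s)\|^2$ has second derivative at least $1/4-O(r)$.

The nearest parameter $s=s(w)$ is therefore unique. By the implicit function theorem it is smooth, with $O(1)$ derivatives, and
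$$\nabla s=\frac{\gamma'(s)}{\|\gamma'(s)\|^2+O(r)},\qquad \nabla q=\frac{2(w-\gamma(s))}{r^2}\perp\gamma'(s).\tag{E.2}$$

**Keys.** Choose $a_1,\dots,a_T$ from the grid
$$\mathcal A=\{0,1/L,\dots,(L-1)/L\}^{6k},\qquad|\mathcal A|=T^6.$$
For $1\le t\le T$, let $d_t=\|z_i-a_t\|^2$, where $i\equiv t\pmod7$. For all other $t$, put $d_t=0$.

Fix smooth nonincreasing functions $\beta$ and $W$ such that:

- $\beta=1$ on $(-\infty,1]$ and $\beta=0$ on $[2,\infty)$;
- $W'=-1$ on $[1,2]$ and $W=0$ on $[3,\infty)$.

Put $\varphi_0(s)=\beta(s+1)$ and $\delta_0(s)=s$. For $1\le t\le T$, put
$$\varphi_t(s)=\beta(s-t+1)-\beta(s-t+2),\qquad \delta_t(s)=|s-t|.$$
Each $\varphi_t$ is nonnegative and vanishes to all orders where $\delta_t\ge1$. Their sum is $1$ on $(-\infty,T]$. For $0\le t\le T$, define
$$h_t=3T(\gamma_0(s)+2R)\varphi_t(s)\beta(2d_t/r^2)+r\beta(\delta_t)\beta(d_t/r^2)\big(e^{-d_{t-1}}+e^{-d_t}+e^{-d_{t+1}}\big).$$
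The first term creates a deep well at key $t$. The second gives a weak signal toward that key and its neighbors. With $h=\sum_th_t$, let
$$\Phi(x)=Tw_0-TW(q)-\beta(q)h$$
in the tube, and $\Phi(x)=Tw_0$ outside it. This function is smooth and has the following properties.

**(a)** On bounded sets, the derivatives of $\Phi/T$ of order $j\ge0$ are $O(r^{-j})$.

**(b)** The term $\beta(q)h_t$ is supported in
$$H_t=\{q\le2,\ \delta_t\le2,\ d_t\le2r^2\}.$$
A point belongs to at most five of these sets. We put $H_{T+1}=\varnothing$.

**(c)** For fixed $s$, the function $h$ involves at most seven consecutive keys, so at most one for each block $z_i$. On $\Omega$, each of its terms is nonnegative and nonincreasing in every $d_t$. Thus $\nabla_{z_i}\Phi$ is a nonnegative multiple of $z_i-a$ for some key $a$.

**(d)** Near any point with $\|w\|\ge R/3$,
$$\Phi=Tw_0-TW(\bar q)-\mathbf 1_{\{w_0<0\}}\beta(\bar q)\big[3T(w_0+2R)+r(2+e^{-d_1})\big],$$
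where $\bar q=\|w_\perp\|^2/r^2$. Indeed, $\|\gamma(s)\|\le\sqrt{20+4k}<R/3-1$ on $[-3,T+3]$, so only the straight ends of the curve matter.

**Lemma E.1 (Only the last key permits stationarity).** Let $x\in\Omega$ and $\tau\ge0$, with $\tau=0$ unless $\|x\|=R$. If $\|\nabla\Phi(x)+\tau x\|\le r^3$, then $q<1$, $\delta_T\le1$ and $d_T\le r^2$.

*Proof.* **Boundary term.** We first show that $\tau\|x\|\le3r^3$. If $\tau>0$, one of the eight blocks of $x$ has norm greater than $R/3$.

If this block is $z_i$, then (c) and $\|a\|\le\sqrt{6k}$ give $\langle\nabla_{z_i}\Phi,z_i\rangle\ge0$. Hence $\tau\|z_i\|\le r^3$, as required.

If the block is $w$, use (d). The gradient in $w_\perp$ is a nonnegative multiple of $w_\perp$, and every case is impossible:

- If $w_0\ge0$ or $\bar q\ge2$, then $\partial_{w_0}\Phi=T$. This forces $w_0<0$ and $\tau\ge T/(2R)$. We must then have $\bar q\ge2$, whereas $\|w_\perp\|\le r^3/\tau<r$.
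- If $w_0<0$ and $1\le\bar q<2$, the gradient in $w_\perp$ has norm at least $2T/r$.
- If $w_0<0$ and $\bar q<1$, then $\partial_{w_0}\Phi+\tau w_0\le-2T$.

It follows that $\|\nabla\Phi(x)\|\le4r^3$.

**Distance from the curve.** Outside the tube, $\nabla\Phi=Te_0$. If $2\le q<4$, then (E.2) gives $\langle\nabla_w\Phi,\gamma'\rangle=T\gamma_0'\ge1$. If $1\le q\le2$, then $h\ge0$ and $\beta'\le0$ give
$$\langle\nabla_w\Phi,w-\gamma(s)\rangle\ge2T-2rT.$$
All three contradict the gradient bound. Hence $q<1$, and
$$\langle\nabla_w\Phi,\gamma'\rangle=T\gamma_0'-(1+O(r))\,\partial_sh.\tag{E.3}$$

**Position along the curve.** Call $t$ active if $\delta_t\le1$ and $d_t\le r^2$. If no index is active, the first term of each $h_t$ vanishes near $x$. Then $\partial_sh=O(r)$, and (E.3) is at least $1/2$. So some $t$ is active.

For $j\in\{t-1,t,t+1\}\cap[1,T]$, the second term of $h_t$ and property (c) give
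$$4r^3\ge\|\nabla\Phi\|\ge2re^{-d_j}\sqrt{d_j}.$$
Since $d_j=O(1)$, this implies $d_j=O(r^4)\le r^2/2$.

Suppose $t<T$. Then $s\le T$, and $\sum_j\varphi_j(s)\beta(2d_j/r^2)$ has value $1$ and $s$-derivative $0$ at $x$. Consequently $\partial_sh=3T\gamma_0'+O(r)$, which makes (E.3) at most $-1$. This contradiction shows that $t=T$. ∎

### E.2 Realization by a ranking law

**Lemma E.2.** For every key sequence there is an instance with the parameters of Theorem 3. The instances share their responses, features and reference policy, and have the following properties.

1. The ranking of $Y$ is a known function of $Y$ and a random sign with mean $p(x_Y)$. The point $x_Y\in\mathbb R^d$ is a known function of $Y$.
2. For $1\le t\le T$, there is a function $p^{(t)}$ not depending on $a_t$, with $|p|,|p^{(t)}|\le0.96$. The difference $p-p^{(t)}$ is $O(1/T)$ outside $H_t$, and vanishes outside $H_{t-1}\cup H_t\cup H_{t+1}$.
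3. If $\mathcal G(\theta)\le2\sqrt\varepsilon$, then $R\theta\in H_T$.

*Proof.* **A Gaussian model.** Take $\theta_{\rm ref}=e_0$, and write $b=1/L$, $x=R\theta$ and $v=x-Re_0$. Temporarily let responses range over $\mathbb R^d$, with standard Gaussian base measure and features $\psi(y)=bRy$. Then $\pi_\theta=N(bx,I)$, and the scores are $bv^\top y$.

For a list with mean $\bar y$, set $x_Y=\bar y/b$. On a positive sign, the annotator lists the responses in increasing order of their $e_0$-coordinate. On a negative sign, it uses the reverse order. Ties are resolved by list position.

Let $\xi_{(1)},\dots,\xi_{(K)}$ be independent standard Gaussian vectors after sorting by their $e_0$-coordinate. Let $A(v)$ be the expected centered PL loss of this order, with scores $bv^\top\xi_{(i)}$. The reverse order has expected loss $A(-v)$. By Lemma 1, the worst order has expected loss $A(\|v\|e_0)$.

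At zero scores, the derivative of the loss in the $i$th ranked score is
$$c_i=-1+\sum_{j\le i}(K-j+1)^{-1}.$$
Thus $\nabla A(0)=b\mu e_0$, where $\mu=\sum_ic_im_i$ and $m_i=\mathbb E\langle\xi_{(i)},e_0\rangle$. The $m_i$ increase and sum to zero, and $c_{i+1}-c_i\ge1/K$. Chebyshev's sum inequality gives
$$\mu\ge\frac1K\sum_i(i-1)m_i=\frac{K-1}{2\sqrt\pi}.$$
The equality sums the expected maximum $1/\sqrt\pi$ over all pairs. Also $\mu=O(K\log^2K)$, so
$$L^6/8\le b\mu\le L^7.\tag{E.4}$$

For $j\ge2$, the $j$th derivative in $v$ of each PL stage is $O(b^j\max_i\|\xi_{(i)}\|^j)$. Hence the $j$th derivative of $A/(b\mu)$ is $O(b^{j-1}\log^{j/2}K)=o(1)$. Since $A(0)=0$, we obtain $A(v)/(b\mu)=v_0+o(1)$ in every $C^j$ norm on bounded sets.

The Gaussian sample mean is independent of the differences between responses. Those differences determine both orders and all losses. The objective is therefore exactly $b\mu(U+PQ)$, where
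$$P(x)=\mathbb E\,p(x+L^{-5/2}\xi),\qquad\xi\sim N(0,I),$$
$$U=\frac{2\rho A(\|v\|e_0)+(1-\rho)(A(v)+A(-v))}{2b\mu}=\rho\|v\|+o(1),$$
$$Q=\frac{(1-\rho)(A(v)-A(-v))}{2b\mu}=(1-\rho)v_0+o(1).$$
On bounded sets, the remainders have Lipschitz constant $o(1)$. They also tend to zero in every $C^j$ norm away from $v=0$.

**The target objective.** Let $\vartheta=1-\beta(6w_0/R-1)$. It increases from $0$ at $w_0=R/3$ to $1$ at $w_0=R/2$. For a small constant $\alpha>0$, define
$$P^\circ=\vartheta\,\frac{\rho+1/10}{1-\rho}+(1-\vartheta)\,\frac{\alpha\Phi/T-R/10-U}Q.$$

The first fraction is below $1/2$. On $\Omega\cap\{w_0\le R/2\}$, we have $|v_0|\ge R/2$ and $\|v\|^2\le2R|v_0|\le4v_0^2$. There the second fraction has absolute value at most
$$\frac{2\rho+1/5}{1-\rho}+O(\alpha)+o(1)\le\frac{14}{15}+O(\alpha)+o(1).$$
Fix $\alpha\le1/20$ so that $|P^\circ|\le0.95$ on a fixed neighborhood of $\Omega$, and $\alpha|\Phi|/T\le R/100$ on $\Omega$. Multiply $P^\circ$ by a fixed smooth $[0,1]$-valued cutoff, supported in that neighborhood and equal to $1$ near $\Omega$. By (a), its derivatives of order $j$ are now $O(r^{-j})$ everywhere.

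On $\Omega$, the target $J^\circ=b\mu(U+P^\circ Q)$ satisfies
$$\frac{J^\circ}{b\mu}=\vartheta\,\Psi+(1-\vartheta)\Big(\frac{\alpha\Phi}T-\frac R{10}\Big),\qquad \Psi=\rho\|v\|+\Big(\rho+\frac1{10}\Big)v_0+o(1).\tag{E.5}$$

Consider a point of $\Omega$ with $w_0\ge R/3$. The direction $-e_0$ is feasible, and $\partial_{w_0}\Phi=T$ by (d). Along $-e_0$, the derivative of $\Psi$ is at most $-1/10+o(1)$, including at $v=0$. Also
$$\Psi\ge-R/15-o(1)>\alpha\Phi/T-R/10.$$
Since $\vartheta'\ge0$, differentiating (E.5) in $x$ gives
$$(J^\circ)'(x;-e_0)\le-\alpha b\mu\qquad\text{whenever }w_0\ge R/3.\tag{E.6}$$

**Undoing the smoothing.** Let $\mathcal L$ be half the Laplacian, $\varsigma=L^{-5}$ and $n=2k+25$. Choose
$$p=\sum_{j<n}\frac{(-\varsigma\mathcal L)^j}{j!}P^\circ.$$
Since $\varsigma/r^2=1/L$, we have $\|p-P^\circ\|_\infty=O(1/L)$, and so $|p|\le0.96$. The heat semigroup is a contraction in supremum norm, $P=e^{\varsigma\mathcal L}p$, and
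$$\frac{d}{du}\Big[e^{u\mathcal L}\sum_{j<n}\frac{(-u\mathcal L)^j}{j!}P^\circ\Big]=\frac{(-u)^{n-1}}{(n-1)!}e^{u\mathcal L}\mathcal L^nP^\circ.$$
Integrating over $[0,\varsigma]$ gives $\|P-P^\circ\|_\infty=O(L^{-n})$. By (E.4), the Gaussian objective is within $O(L^{-2k-18})$ of $J^\circ$.

Define $p^{(t)}$ in the same way, after deleting $h_t$ and the terms $e^{-d_t}$ in $h_{t\pm1}$. This removes all dependence on $a_t$ and preserves the bounds used above.

The map from $\Phi/T$ to $p$ is an affine differential operator with key-independent coefficients, so it does not enlarge supports of differences. Outside $H_t$, only the deleted weak terms contribute. After division by $T$, their derivatives of order $j$ are $O(r^{-j}/T)$. This proves part 2.

**A finite response set.** Restrict the base measure to $\|y\|\le L/R$, so that $\|\psi\|\le1$. Uniformly on $\Theta$, a list meets the removed region with probability at most $e^{-cL^2}$ for some $c>0$. The loss has second moment polynomial in $L$. The objective therefore changes by less than any fixed power of $1/L$.

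Next, approximate the truncated base measure weakly by uniform measures on finite subsets of its support. For fixed $\theta$ and keys, the objective is a ratio of integrals of bounded, almost everywhere continuous functions, so it converges. The finite objectives are all $G$-Lipschitz, which makes the convergence uniform on $\Theta$.

There are finitely many key sequences, and $\kappa\le L^{15}$. Thus one finite set $\mathcal Y$ gives, for all keys,
$$\zeta:=\sup_{\theta\in\Theta}|J(\theta)-J^\circ(R\theta)|\le\frac{\varepsilon}{16\kappa}.\tag{E.7}$$
These instances satisfy Assumption 1 and part 1.

**Transfer of stationarity.** Suppose $\mathcal G(\theta)\le2\sqrt\varepsilon$. Let $u$ minimize $J^\circ(Ru)+\kappa\|u-\theta\|^2$ on $\Theta$. Strong convexity of the true proximal objective gives $\frac\kappa2\|u-\theta^+\|^2\le2\zeta$. By (E.7),
$$2\kappa\|u-\theta\|\le2\sqrt\varepsilon+4\sqrt{\kappa\zeta}\le\frac3{LT}.\tag{E.8}$$

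Optimality of $u$, together with (E.4), (E.6) and (E.8), excludes $w_0\ge R/3$ at the point $Ru$. Near that point, therefore, $J^\circ=b\mu(\alpha\Phi/T-R/10)$. The first-order condition on the ball gives a multiplier $\tau\ge0$, zero in the interior, with
$$\|\nabla\Phi(Ru)+\tau Ru\|\le\frac3{LR\alpha b\mu}=O(L^{-7})\le r^3.$$
Lemma E.1 applies at $Ru$. Since $\|R\theta-Ru\|=o(r)$ by (E.8), we conclude that $R\theta\in H_T$. ∎

### E.3 Information bound (Theorem 3)

Draw the keys independently and uniformly from $\mathcal A$. By Lemma E.2, it suffices to consider a learner that chooses points $x$ and observes signs with mean $p(x)$.

Its budget is $K^{-1/2}\varepsilon^{-3/2}=T^3/\sqrt L$. Count $R\hat\theta$ as one extra query. For large $L$, the total number $N$ of queries is at most $T^3/5$.

For $1\le t\le T$, let $E_t$ be the event that some query lies in $H_t$, and at most $T^2$ queries before the first such query lie in $H_{t-1}\cup H_{t+1}$.

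Let $\mathbb Q_t$ be the experiment that answers according to $p^{(t)}$. Under $\mathbb Q_t$, the queries are independent of $a_t$. A fixed point belongs to $H_t$ for at most one value of $a_t$, because the grid spacing exceeds $2\sqrt2r$. Hence
$$\mathbb Q_t(E_t)\le N/T^6\le T^{-3}.$$

Condition on all keys and on the learner's random seed. Form the likelihood ratio of the true answers to the $\mathbb Q_t$ answers. Stop it just before the first query in $H_t$, or after $T^2$ queries in $H_{t-1}\cup H_{t+1}$, whichever comes first. Call the result $\Lambda_t$.

By Lemma E.2, at most $T^2$ factors differ from $1$. Each has conditional second moment
$$1+\frac{(p-p^{(t)})^2}{1-(p^{(t)})^2}=1+O(T^{-2}).$$
Thus $\mathbb E_{\mathbb Q_t}\Lambda_t^2=O(1)$, uniformly in the conditioning.

On $E_t$, the variable $\Lambda_t$ equals the likelihood ratio of the entire transcript before the first query in $H_t$. That transcript determines the event. Averaging over the keys and the seed, and applying Cauchy–Schwarz,
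$$\mathbb P(E_t)=\mathbb E_{\mathbb Q_t}[\Lambda_t\mathbf 1_{E_t}]=O(T^{-3/2}).$$
Therefore, with probability $1-O(T^{-1/2})$, none of the events $E_t$ occurs.

Suppose none occurs and some query lies in $H_T$. Fix $t\in\{1,\dots,T\}$, and consider the first query in $\bigcup_{j\ge t}H_j$. Say it lies in $H_j$. Since $E_j$ fails, more than $T^2$ earlier queries lie in $H_{j-1}\cup H_{j+1}$. No earlier query lies in a set of index at least $t$. Hence $j=t$, and all those queries lie in $H_{t-1}$.

Each of $H_0,\dots,H_{T-1}$ thus receives more than $T^2$ queries. Property (b) gives $N>T^3/5$, a contradiction.

It follows that $R\hat\theta\notin H_T$ with probability $1-o(1)$. By part 3 of Lemma E.2, the average of $\mathbb E\,\mathcal G(\hat\theta)^2$ over the keys is at least $4\varepsilon(1-o(1))>\varepsilon$. Some key sequence attains at least this average. ∎

### E.4 Optimal exponent (Corollary 1)

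Choose $k$ with $(2k+2)(3/2-a)>7(A+1/2)$. This fixes $d$, and hence $C$. Along the instances of Theorem 3,
$$\frac{CK^A\varepsilon^{-a}}{K^{-1/2}\varepsilon^{-3/2}}=CL^{7(A+1/2)-(2k+2)(3/2-a)}\longrightarrow0.$$
For large $L$, the proposed guarantee contradicts Theorem 3. ∎
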